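# A One-Function Proof of the Convergence Theorem of Graves, Whinston and Hatfield

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graves, Whinston and Hatfield solve a non-linear program by taking short steps along the solutions of local linear programs. Their Convergence Theorem concerns continuously differentiable functions of bounded variables. It states that, for given positive tolerances, the two parameters of the method can be chosen so that one of three stopping conditions is met in finitely many steps. Their proof estimates each function separately, establishes approximate feasibility, and then reduces the objective. This note replaces that argument by the observation that one quadratic penalty function falls by a fixed amount at every step. The algorithm and its stopping conditions are unchanged, and no hypothesis is added.

## CONCLUSIONS AND RECOMMENDATIONS

The theorem follows from one duality inequality and one continuity estimate. No constraint has to be estimated at the new point, and there is no need to show that feasibility, once approached, is kept.

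Two further facts come out of the proof. First, the margin by which the linearized constraints are tightened may be zero. A positive margin serves to preserve exact feasibility, but termination does not depend on it. Second, the step lengths 1, 1/2, 1/3, ... may be used on every problem covered by the theorem, so the constant step supplied by the proof need not be known.

No gain in speed is claimed, and the constant step obtained here may be smaller than the original one. A positive margin is still recommended when feasible points must remain feasible.

## I. INTRODUCTION

The report of Graves, Whinston and Hatfield [1] computes low-cost waste treatment plans for the Delaware Estuary. Its mathematical basis is the Convergence Theorem of its Section II. A later article [2] treats the same subject. I have not examined its text, and the comparisons below are with [1].

The argument in [1] has four parts:

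1) consistency of the local linear program, in its formulas (16)–(18);
2) a remainder estimate for each function, with different thresholds for the constraints and the objective, in (21)–(25);
3) a feasibility stage, in which the largest violation is either contracted or held at zero, in (26)–(30);
4) an optimality stage, in which the objective is reduced, in (31)–(33).

In the proof below, one inequality gives both the consistency of the linear program and the gain in the objective. One estimate for one function replaces the second part. The third part disappears, so there are no stages.

The tools are not new. The quadratic penalty goes back to Courant [3], and the decrease of a squared residual along a Newton direction is classical. Pshenichnyi [4] and Han [5] used exact penalty functions to control steps obtained from linearized constraints. Muehlebach and Jordan [6] read such constraints as conditions on velocity that force violations to decay.

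The closest work is that of Facchinei, Kungurtsev, Lampariello and Scutari [7]. They use a penalty which appears only in the analysis, avoid a separate feasibility stage, and allow diminishing steps. Their results concern a different algorithm, with strongly convex subproblems and locally Lipschitz gradients. Their penalty is non-differentiable, and their analysis draws on continuity of the subproblem's solution and local bounds for its multipliers.

The contribution here is to notice that the theorem of [1] needs none of this apparatus. Its stopping rule tolerates a violation $\epsilon_1>0$, so the penalty need not be exact. It can therefore be differentiable, and the chain rule handles all the constraints at once.

## II. MATHEMATICAL DEVELOPMENT

We first describe the algorithm and its stopping conditions. The theorem and its proof come next, followed by the meaning of the stopping conditions and an example.

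### The algorithm

The problem is

$$
\begin{aligned}
&\text{Subject to:}\quad g^i(y)\le 0,\qquad i=1,\dots,m-1,\\
&\text{Minimize:}\quad g^m(y).
\end{aligned}\tag{1}
$$

As in [1], the variables have finite ranges, which define a non-empty box $E=\{y\in\mathbb R^n: L\le y\le U\}$. The range restrictions $y_j-U_j\le0$ and $L_j-y_j\le 0$ are listed among the constraints. Every $g^i$ is continuously differentiable on an open set containing $E$. The problem need not be convex or feasible.

At a point $y\in E$ the local linear program is

$$
\begin{aligned}
&\text{Subject to:}\quad \nabla g^i(y)\cdot\Delta y\le -g^i(y)-\bar k\,r^i,\qquad i=1,\dots,m-1,\\
&\text{Minimize:}\quad \nabla g^m(y)\cdot\Delta y.
\end{aligned}\tag{2}
$$

The numbers $r^i\ge0$ stand in for the errors of linearization, and are zero for linear constraints. Unless a stopping condition holds, the algorithm moves to $y+k\,\Delta y$, where $0<k\le1$. The range rows of (2) say that $y+\Delta y\in E$, so the whole step lies in $E$.

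### Nature of the solution

Fix tolerances $\epsilon>0$ and $\epsilon_1>0$. The approximately feasible set is

$$F=\{y\in E:\ g^i(y)\le\epsilon_1,\ i=1,\dots,m-1\}.$$

Three bounds appear, named as in [1]:

- $B_1>0$ is a prescribed limit on the sum of the dual variables.
- $B_2$ is the diameter of $E$, so that $|\Delta y|\le B_2$.
- $B_3>0$ is an upper bound for all the $r^i$.

Beyond elementary calculus, we use only the duality theorem [8, Section 7.4].

**Linear Programming Theorem**

*Suppose the finite system $a_p\cdot u\le b_p$, $p\in H$, has a non-empty bounded solution set. Then every linear function $a\cdot u$ attains a minimum there, and there are dual variables $\lambda_p\ge0$ with*

$$a+\sum_{p\in H}\lambda_pa_p=0,\qquad \min\, a\cdot u=-\sum_{p\in H}\lambda_pb_p .$$

The numbers $\lambda_p$ are written $-x_p$ in [1].

Solving (2) produces an index $w$ and a set of rows $H$:

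- If (2) is consistent, then $w=m$ and $H$ consists of all the constraint rows.
- If (2) is inconsistent, then $H$ is a consistent set of rows containing the range rows, and $w<m$ is a row whose addition makes it inconsistent. Such a pair is found by adding rows to the range rows one at a time.

In either case, let $\Delta y$ minimize $\nabla g^w(y)\cdot\Delta y$ subject to the rows in $H$, and let $\lambda_p$ be corresponding dual variables. Ties may be broken in any way. With

$$S=\sum_{p\in H}\lambda_p\,g^p(y),$$

the duality theorem gives

$$\nabla g^w(y)+\sum_{p\in H}\lambda_p\nabla g^p(y)=0,\qquad 
\nabla g^w(y)\cdot\Delta y=S+\sum_{p\in H}\lambda_p\,\bar k\,r^p. \tag{3}$$

**Local Linear Stationary Point**

The point $y$ is stationary, and the algorithm stops, if any of the following conditions of [1] holds:

1) $\sum_{p\in H}\lambda_p>B_1$ (insufficient resolution);
2) $w<m$ and $S\ge -g^w(y)-\epsilon$ (inconsistency);
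3) $w=m$, $y\in F$ and $S\ge-\epsilon$ (optimality).

The theorem of [1] asserts that some choice of $\bar k$ and $k$ leads to such a point in finitely many steps. Its proof uses the largest value of $\bar k$ allowed in the following statement.

### Convergence Theorem

*Under the assumptions above, put $c=\epsilon/(1+B_1)$. There is a $k_0\in(0,1]$ such that, for every fixed $k\in(0,k_0]$ and every starting point in $E$, the algorithm reaches a local linear stationary point in finitely many steps, provided $0\le\bar k\le c/B_3$. The numbers $\bar k$ and $r^i$ may vary from step to step within their bounds.*

**Proof:**

Write $t_+=\max(t,0)$, and define

$$G=\max_{y,z\in E}\nabla g^m(y)\cdot(z-y),\qquad M=\frac{G+c}{\epsilon_1^2},\qquad 
P=g^m+\frac M2\sum_{i<m}(g^i_+)^2 .$$

Since $t_+^2$ has the continuous derivative $2t_+$, the function $P$ is continuously differentiable.

Let $y$ be a point at which the algorithm does not stop, and evaluate all functions and gradients at $y$. Condition 1) fails and every $\bar k r^p\le c$, so (3) gives

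$$\nabla g^w\cdot\Delta y\ \le\ S+B_1c\ =\ (S+\epsilon)-c. \tag{4}$$

If $w<m$, the failure of 2) makes the right side less than $-g^w-c\le -g^w-\bar kr^w$. Then $\Delta y$ satisfies row $w$ along with the rows in $H$, which is impossible.

Hence $w=m$ and $\Delta y$ solves (2). In particular $\nabla g^i\cdot\Delta y\le-g^i$ for all $i<m$, and the chain rule gives

$$\nabla P\cdot\Delta y\ \le\ \nabla g^m\cdot\Delta y-M\sum_{i<m}(g^i_+)^2\ \le\ -c. \tag{5}$$

For $y\in F$ the last inequality follows from (4), because the failure of 3) means $S+\epsilon<0$. For $y\notin F$ some $g^i$ exceeds $\epsilon_1$, so the middle expression is at most $G-M\epsilon_1^2=-c$.

By uniform continuity, choose $k_0\in(0,1]$ so that $B_2|\nabla P(u)-\nabla P(v)|\le c/2$ whenever $u,v\in E$ and $|u-v|\le k_0B_2$. For $k\le k_0$, (5) then gives $\nabla P(u)\cdot\Delta y\le-c/2$ at every point $u$ of the step, and so

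$$P(y+k\,\Delta y)\le P(y)-ck/2. \tag{6}$$

There can therefore be at most $2(\max_EP-\min_EP)/(ck)$ steps. ∎

### Remarks on the theorem

The proof does not depend on these remarks.

*Variable steps.* Suppose the $t$-th step has length $k_t\in(0,1]$, where $\sum k_t=\infty$ and $k_t\le k_0$ for all large $t$. In an infinite run, (6) would drive $P$ to $-\infty$ on $E$. Thus the algorithm stops. This applies to $k_t=1/t$ whatever the value of $k_0$.

*Treatment of the ranges.* The report handles range restrictions implicitly, so its stopping conditions might be read as omitting their dual variables. The proof covers that reading too. Range rows have $r^p=0$, so (4) needs a bound only on the other dual variables. Their terms in $S$ are non-positive, so omitting them only makes 2) and 3) easier to satisfy.

*Other bounded domains.* Suppose $E$ is any compact subset of the open set on which the functions are continuously differentiable, and that the points $y$ and $y+\Delta y$ remain in $E$. The proof is the same, with uniform continuity applied on a compact neighborhood of $E$ and $k_0$ small enough that each step lies in that neighborhood.

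*Exact feasibility.* The proof in [1] also shows that satisfied constraints stay satisfied. This is not part of the theorem, but it is easily recovered. Suppose, as there, that $\bar kr^i\ge s>0$ for every non-linear constraint at every step. After reducing $k_0$, uniform continuity of $\nabla g^i$ gives

$$g^i(y+k\Delta y)\le g^i(y)+k\,[\nabla g^i(y)\cdot\Delta y+s]\le(1-k)\,g^i(y).$$

For a linear constraint, the bound $(1-k)g^i(y)$ is immediate from (2).

### Interpretation of a stationary point

For completeness we give the argument of [1] for convex problems. Let all the $g^i$ be convex on $E$, and put $\ell=g^w+\sum_{p\in H}\lambda_pg^p$. By (3), this convex function has zero gradient at $y$. Hence $\ell(z)\ge g^w(y)+S$ for all $z\in E$.

If 3) holds and 1) does not, then every $z\in F$ satisfies

$$g^m(z)+B_1\epsilon_1\ \ge\ \ell(z)\ \ge\ g^m(y)-\epsilon .$$

When $\epsilon_1\le\epsilon/B_1$, the point $y$ thus minimizes $g^m$ over $F$ to within $2\epsilon$.

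If 2) holds, every $z\in E$ with $g^p(z)\le0$ for all $p\in H$ has $g^w(z)\ge\ell(z)\ge-\epsilon$. No such point satisfies constraint $w$ with more than $\epsilon$ to spare.

### An Example Problem

This example shows a step which the proof above allows, but which an argument based on preserving feasibility must exclude. Minimize $-y_1-y_2$ subject to

$$g^1(y)=y_1^2+y_2^2-1\le0,\qquad -2\le y_1,y_2\le2 .$$

Take $\bar k=0$, $\epsilon<2$ and $B_1\ge3/2$. At the feasible point $y=(0,1)$, the local linear program has the unique solution $\Delta y=(2,0)$. Its non-zero dual variables are $1/2$ for the disk and $1$ for the restriction $y_1\le2$. Thus $S=-2$, and $y$ is not stationary.

Since $g^1(y+k\Delta y)=4k^2$, every positive step leaves the disk. Nevertheless

$$P(y+k\Delta y)-P(y)=-2k+8Mk^4,$$

which is at most $-k$ when $0<k\le1$ and $k^3\le1/(8M)$. The gain in the objective outweighs the penalty for the violation.

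## APPENDIX A

(Nomenclature)

| Symbol | Meaning |
|---|---|
| $E$, $F$ | the box of ranges and its approximately feasible part |
| $\epsilon$, $\epsilon_1$ | the stopping and feasibility tolerances |
| $k$, $\bar k r^i$ | the step length and the margin in row $i$ |
| $B_1$, $B_2$, $B_3$ | bounds on the dual sum, the length of $\Delta y$, and the $r^i$ |
| $w$, $H$ | the row minimized and the rows imposed |
| $\lambda_p$, $S$ | the dual variables and the sum $\sum\lambda_pg^p(y)$ |
| $c$ | the rate of descent $\epsilon/(1+B_1)$ |
| $G$ | an upper bound for $\nabla g^m\cdot\Delta y$ |
| $P$, $M$ | the penalty function and its weight, used only in the analysis |

## APPENDIX B

(References)

[1] Graves, G.W., Whinston, A.B., and Hatfield, G.B., *Mathematical Programming for Regional Water Quality Management*, Water Pollution Control Research Series 16110 FPX 08/70, Federal Water Quality Administration, August 1970.

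[2] Graves, G., Pingry, D., and Whinston, A., "Water Quality Control: Nonlinear Programming Algorithm", *R.A.I.R.O. Recherche Opérationnelle*, Vol. 6, No. V2, 1972, 49–78.

[3] Courant, R., "Variational Methods for the Solution of Problems of Equilibrium and Vibrations", *Bull. Amer. Math. Soc.*, Vol. 49, 1943, 1–23.

[4] Pshenichnyi, B.N., "Algorithms for the General Problem of Mathematical Programming", *Kibernetika*, No. 5, 1970.

[5] Han, S.P., "A Globally Convergent Method for Nonlinear Programming", *J. Optim. Theory Appl.*, Vol. 22, 1977, 297–309.

[6] Muehlebach, M., and Jordan, M.I., "On Constraints in First-Order Optimization: A View from Non-Smooth Dynamical Systems", *J. Mach. Learn. Res.*, Vol. 23, 2022; arXiv:2107.08225.

[7] Facchinei, F., Kungurtsev, V., Lampariello, L., and Scutari, G., "Ghost Penalties in Nonconvex Constrained Optimization: Diminishing Stepsizes and Iteration Complexity", *Math. Oper. Res.*, Vol. 46, 2021; arXiv:1709.03384.

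[8] Schrijver, A., *Theory of Linear and Integer Programming*, Wiley, 1986.
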